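# The Approximation Error of Overstructured Tensor Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor factorization is overstructured when it represents one index set of the data by several modes. Nickel and Tresp argued that this reduces the generalization gap and suggested that it costs expressiveness. We determine this cost up to constant factors, for the zero-one loss and worst-case targets of fixed sign rank $d+1\ge3$. Split the row index into a fixed number $k\ge2$ of modes, each of large size $q$ and fixed rank at least $2^{d+1}$, and keep the column mode at rank $d+1$. If rows are assigned to index tuples by the best bijection, the error is $\Theta(q^{-1/d})$, a rate that one of the new modes attains alone. If arbitrary assignments are allowed, the error is $\Theta(q^{-1/\lceil d/k\rceil})$, although the number of tuples suggests $q^{-k/d}$. We also obtain the rates for modes of unequal sizes.

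**Keywords:** Tensor Factorization, Overstructured Representations, Sign Patterns, Lower Bounds.

## 1 Introduction

The order of a tensor representation is partly a modeling decision. A set of $q^k$ objects can index one mode, or it can be arranged in a table and index $k$ modes of size $q$. The second choice needs far fewer parameters, and variants of it are widely used to compress embeddings [3,8,11]. Nickel and Tresp [12] call it *overstructured*. Their generalization bounds favor such a representation, but in their experiments it predicted worse than the correct model. They attributed this to a possible lack of expressiveness.

This explanation leaves open how large the loss is and whether it can be avoided. One could arrange the objects more carefully, raise the ranks of the new modes, or let objects share an index tuple. For targets of sign rank $d+1$, a model with $q^k$ freely chosen rows achieves error $O(q^{-k/d})$, and one might hope that a well-designed factorization comes close to this.

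In this paper, we determine how far these remedies go in the worst case, for fixed $d\ge2$ and $k\ge2$ and large $q$. We keep the rank of the untouched mode at $d+1$, as the comparison in [12] does, and give the new modes any fixed rank of at least $2^{d+1}$. First, we show that the best bijective arrangement has error of order $q^{-1/d}$, so it does no better than clustering the objects into $q$ groups. Second, we show that arbitrary assignments give error of order $q^{-1/\lceil d/k\rceil}$. The rounding arises because each of the $d$ degrees of freedom of a row must, in effect, be stored in a single mode. Our main technical result is that no multilinear encoding of these ranks avoids this.

## 2 Models and Notation

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. Throughout, $d\ge2$ and $r=d+1$, and $e_0,\dots,e_d$ is the standard basis of $\mathbb R^r$. For $z\in\mathbb R^k$ and $S\subseteq[k]$, we put $z(S)=\sum_{i\in S}z_i$. We state the results for matrices and treat higher orders in section 4.

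### 2.1 Overstructured Models

Let $\mathcal Y_r$ be the set of matrices $Y\in\{\pm1\}^{n\times N}$, of all sizes, such that $y_{vw}=\operatorname{sgn}\langle p_v,\ell_w\rangle$ for some $p_v,\ell_w\in\mathbb R^r$. A correctly structured model of rank $r$ represents these targets without error.

**Definition 1 (Overstructured Model).** *A model of shape $\boldsymbol q=(q_1,\dots,q_k)$ and ranks $(R,R')$ consists of a tensor $\mathbf X\in\mathbb R^{q_1\times\cdots\times q_k\times N}$ of n-rank (Tucker rank) at most $(R,\dots,R,R')$ and an index map $\pi:[n]\to[q_1]\times\cdots\times[q_k]$. Its discrepancy is*
$$\mathcal D=\frac1{nN}\,\bigl|\{(v,w):\operatorname{sgn}x_{\pi(v),w}\ne y_{vw}\}\bigr|.$$

By the Tucker decomposition, the predictions have the form
$$x_{\pi(v),w}=\langle\tilde p_v,\tilde\ell_w\rangle,\qquad \tilde p_v=\mathbf W\bigl(u^{(1)}_{\pi_1(v)},\dots,u^{(k)}_{\pi_k(v)}\bigr),\tag{1}$$
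where $u^{(i)}_a\in\mathbb R^R$, $\tilde\ell_w\in\mathbb R^{R'}$, and the core $\mathbf W$ is a $k$-linear map into $\mathbb R^{R'}$. We call $\pi_1(v),\dots,\pi_k(v)$ the *codes* of row $v$. A row is *correct* if all its $N$ signs are predicted correctly.

**Definition 2 (Approximation Error).** *$E_{\rm free}(\boldsymbol q;R,R')$ is the supremum over $Y\in\mathcal Y_r$ of the least discrepancy of a model of shape $\boldsymbol q$ and ranks $(R,R')$. $E_{\rm bij}(\boldsymbol q;R,R')$ is defined in the same way, with $n=q_1\cdots q_k$ and $\pi$ bijective.*

The bijective case is the setting of [12, Section 4.1], except that the bijection may depend on the target.

### 2.2 Resolution

**Definition 3 (Resolution).** *The resolution of a shape is*
$$\tau(\boldsymbol q)=\max_{d_1+\cdots+d_k=d}\ \min_{i:\,d_i>0}q_i^{1/d_i},$$
*where the $d_i$ are nonnegative integers.*

Equivalently, $\tau$ is the $d$-th largest of the numbers $q_i^{1/j}$ with $i\in[k]$ and $j\ge1$. The optimal $d_i$ are those of D'Hondt's rule for apportioning $d$ seats among parties with $\log q_i$ votes. If all modes have size $q$, then $\tau=q^{1/\lceil d/k\rceil}$.

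## 3 Approximation Bounds for Overstructured Factorizations

**Theorem 1 (Arbitrary Index Maps).** *For $d\ge2$ and $k\ge1$ there is $c=c(d,k)>0$ such that, for every shape and every $R\ge2^r$,*
$$\frac{c}{R^k\,\tau(\boldsymbol q)}\le E_{\rm free}(\boldsymbol q;R,r)\le\frac{8d}{\tau(\boldsymbol q)}.$$

**Theorem 2 (Bijective Index Maps).** *Fix $d,k\ge2$ and $R,R'\ge r$. Let $n=q_1\cdots q_k$ and $q=\max_iq_i\ge2$. Then $E_{\rm bij}(\boldsymbol q;R,R')\le40d\,q^{-1/d}$. Moreover, there are $c,C>0$, depending only on $d,k,R,R'$, such that:*

*(a) if $n\ge Cq$, then $E_{\rm bij}(\boldsymbol q;R,r)\ge c\,q^{-1/d}$;*

*(b) if $n\ge Cq\log q$, then $E_{\rm bij}(\boldsymbol q;R,R')\ge c\,(q\log q)^{-1/d}$.*

Section 3.1 proves the upper bounds. Section 3.2 constructs targets whose rows include a $d$-dimensional grid, and shows that in an accurate model a few codes can reach only a few values of each grid coordinate. Sections 3.3 and 3.4 derive the lower bounds.

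### 3.1 Upper Bounds

**Lemma 1 (Arbitrary Maps).** *Every $Y\in\mathcal Y_r$ has a model of ranks $(2^r,r)$ with $\tilde\ell_w=\ell_w$ and $\mathcal D\le8d/\tau$.*

*Proof.* We may assume $\tau\ge8d$. After a change of basis, which the core can undo, and positive scaling, each $p_v$ has zeroth coordinate $\sigma_v=\pm1$. Choose $\rho>0$ below all $y_{vw}\langle p_v,\ell_w\rangle$ and $M$ above all $\|p_v\|_\infty$. For a multiset $T$ of columns, let $x_v(T)$ be the lexicographically least point of the nonempty polyhedron
$$\{x:\ x_0=\sigma_v,\quad x_j\ge-M\ (j\in[d]),\quad y_{vw}\langle x,\ell_w\rangle\ge\rho\ (w\in T)\}.$$
Apply Helly's theorem to these constraints and the convex set of lexicographically smaller points. It shows that at most $d$ of the inequalities already exclude all smaller points. Hence there are at most $d$ elements of $T$ whose deletion changes $x_v(T)$.

Draw $m=\lfloor\tau/4\rfloor-d$ independent uniform columns to form $T$, and one further column $w$. If $x_v(T)$ has the wrong sign on $w$, then adding $w$ changes the optimum. By symmetry this has probability at most $d/(m+1)\le8d/\tau$. Fix a $T$ for which the average error over all rows is at most $8d/\tau$.

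Each $x_v(T)$ is a vertex, so it is orthogonal to $d$ independent vectors $f_1,\dots,f_d$ from
$$\mathcal F=\{\pm\ell_w\pm\rho e_0:w\in T\}\cup\{\pm e_j\pm Me_0:j\in[d]\}.$$
After negating $f_1$ if necessary, it is a positive multiple of the generalized cross product $*(f_1\wedge\cdots\wedge f_d)$.

Take $d_1,\dots,d_k$ attaining $\tau$. Since $|\mathcal F|\le4(m+d)\le\tau$, mode $i$ has room for all $d_i$-tuples from $\mathcal F$. Give each tuple its wedge product as factor vector, which has dimension $\binom r{d_i}\le2^r$. The core $\mathbf W(u_1,\dots,u_k)=*(u_1\wedge\cdots\wedge u_k)$ then produces every $x_v(T)$ up to a positive factor. □

**Lemma 2 (Bijections).** *Every $Y\in\mathcal Y_r$ with $q_1\cdots q_k$ rows has a bijective model of n-rank at most $(r,1,\dots,1,r)$ with $\mathcal D\le40d\,q_1^{-1/d}$.*

*Proof.* We form $q_1$ groups of $m=n/q_1$ rows, each with one row vector. Suppose that $gm$ rows remain. Lemma 1 with one mode approximates them by $\lceil g/2\rceil$ vectors, with average error at most $8d(g/2)^{-1/d}$. From the rows assigned to each vector, remove as many full groups as possible. This leaves $g'm$ rows for an integer $g'<g/2$. Repeating until no rows remain gives
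$$\mathcal D\le\frac{8d\,2^{1/d}}{q_1}\sum_{i\ge0}(2^{-i}q_1)^{1-1/d}\le40d\,q_1^{-1/d}.$$
The first code names the group, and the other codes enumerate its members. □

### 3.2 Rigid Sign Patterns

A model may choose its own column vectors, so the geometry we need must be forced by signs alone. We first show that signs can force zero coefficients. Below, a change of basis acts on row vectors, and its inverse transpose acts on column vectors.

**Lemma 3 (Forcing Zeros).** *Let $\mathcal P,\mathcal L\subset\mathbb R^r$ be finite, with $e_0,\dots,e_d\in\mathcal L$ and $\langle p,\ell\rangle\ne0$ for all $p\in\mathcal P$, $\ell\in\mathcal L$. There is a matrix in $\mathcal Y_r$ with $r+2^r|\mathcal L|$ columns, one row for each $p\in\mathcal P$, and $r2^r$ further anchor rows, with the following property.*

*Assign vectors of $\mathbb R^r$ to the columns, and suppose that each anchor row is reproduced by some vector. Then, after a change of basis, every $\ell\in\mathcal L$ has a counterpart $\hat\ell$ with the same coordinate signs, zeros included, such that $\operatorname{sgn}\langle\tilde p,\hat\ell\rangle=\operatorname{sgn}\langle p,\ell\rangle$ whenever $\tilde p$ reproduces the row of $p$.*

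*Proof.* The columns are $e_0,\dots,e_d$ and all $\ell+\delta\sigma$ with $\ell\in\mathcal L$ and $\sigma\in\{\pm1\}^r$. Take $\delta>0$ small enough to preserve the signs of the nonzero coordinates of $\ell$ and of all $\langle p,\ell\rangle$. The anchors are all $e_j+\delta'\sigma$. Take $\delta'>0$ so small that, on each perturbed column, this anchor has the sign of the column's $j$-th coordinate.

On the first $r$ columns, the anchors show every sign vector up to negation. The vectors assigned to these columns therefore satisfy no linear relation, and we make them the standard basis.

A finite set that meets every open orthant has the origin in its convex hull, since no linear functional is positive on all of it. The vectors reproducing the anchors near $e_j$ have positive $j$-th coordinate and show all sign vectors on the other coordinates. So one of their convex combinations is a positive multiple of $e_j$. It follows that the vector assigned to $\ell+\delta\sigma$ has the coordinate signs of $\ell+\delta\sigma$.

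For fixed $\ell$, these $2^r$ vectors show all sign vectors on the coordinates where $\ell$ vanishes. Let $\hat\ell$ be a convex combination that vanishes there. It inherits the other coordinate signs and the signs of the inner products. □

Next, numbers that grow by repeated squaring cannot be generated from few parameters. The argument is that of Shoup and Smolensky [15].

**Lemma 4 (Repeated Squaring).** *Let $\zeta_1\ge2$ and $\zeta_{\nu+1}\ge\zeta_\nu^2$ for $\nu<L$. Suppose that $\zeta_\nu=F_\nu(\phi)/G_\nu(\phi)$ for one $\phi\in\mathbb R^s$, $s\ge1$, where $F_\nu,G_\nu$ are integer polynomials of degree at most $D$ whose absolute coefficients sum to at most $M$. Then $L=O_D(s+\log\log6M)$.*

*Proof.* By induction, $\zeta_{\nu+1}\ge2\zeta_1\cdots\zeta_\nu$. List the $2^L$ products $\prod_{\nu\in I}\zeta_\nu$ in binary order of $I\subseteq[L]$. Each is at least twice its predecessor, so all their subset sums differ. Hence the $2^{2^L}$ subset sums of the polynomials $\prod_{\nu\in I}F_\nu\prod_{\nu\notin I}G_\nu$ are distinct.

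These sums have degree at most $DL$ and integer coefficients of magnitude at most $(2M)^L$. Counting such polynomials gives
$$2^L\le L\log(6M)\binom{DL+s}{s}\le L\log(6M)\,(4D+1)^se^{L/4}.$$
The last step uses $\binom{DL+s}{s}\le x^{-s}(1+x)^{DL+s}$ at $x=1/(4D)$. Since $e^{1/4}<2$, the claim follows. □

**Lemma 5 (Rigid Targets).** *There are $C_0,\eta>0$ depending only on $d$, and $1\le K=O_k(R^k)$, such that the following holds. Let $\mathcal H\subseteq[t]^d$ be a nonempty set on which each coordinate is uniformly distributed over $[t]$, and let $n\ge C_0t^d$. Then some $Y\in\mathcal Y_r$ with $n$ rows has this property: for every model of ranks $(R,r)$ with $\mathcal D\le\eta/t$, there are a set $\mathcal G$ of at least $n/12$ rows and a map $h:\mathcal G\to\mathcal H$ such that*
$$\mu(h=x)\le2/|\mathcal H|\quad\text{for all }x,\tag{2}$$
$$|h_j(\mathcal Q)|\le K\sum_{i=1}^k|\pi_i(\mathcal Q)|\quad\text{for all }\mathcal Q\subseteq\mathcal G,\ j\in[d].\tag{3}$$
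*Here $\mu$ is the uniform distribution on $\mathcal G$.*

*Proof. The target.* Put $\theta_0=1$, $\theta_1=4d$ and $\theta_{s+1}=\theta_s^3$ for $s\ge1$. Let $\mathcal L$ consist of the coordinate functionals and
$$p_j-\theta_sp_0\ \ (0\le s\le t),\qquad p_j-\theta_s^{3/2}p_l\ \ (s\in[t]),\qquad p_1+\cdots+p_d-2d\,p_0,$$
where $j\ne l$ range over $[d]$. The set $\mathcal P$ contains one point $(1,\xi)$, off all these hyperplanes, from each of the following nonempty open sets.

| Kind | Indexed by | Conditions |
|---|---|---|
| scale | | all $\xi_j>1$, $\ \sum_j\xi_j<2d$ |
| scale | $j$ | $\xi_j<\theta_1$, $\ \xi_l<0$ for all $l\ne j$, $\ \sum_l\xi_l>2d$ |
| test | $s\in[t]$, $j\ne l$ | $\xi_j>\theta_s$, $\ \xi_l<1$, $\ \xi_j<\theta_s^{3/2}\xi_l$ |
| test | $s\in[t]$, $j\ne l$ | $\xi_j<\theta_{s+1}$, $\ \xi_l>\theta_s$, $\ \xi_j>\theta_s^{3/2}\xi_l$ |
| grid | $h\in\mathcal H$ | $\theta_{h_j}<\xi_j<\theta_{h_j+1}$ for all $j$ |

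Lemma 3 gives a matrix with $N=O_d(t)$ columns. Divide its rows into three groups: anchor and scale rows, test rows, and grid rows. In a group of $m$ rows, repeat each row $\lfloor n/(3m)\rfloor\ge n/(6m)$ times. Fill up to $n$ rows with copies of an anchor. This is $Y$.

If $\mathcal D\le\eta/t$, then only $O_d(\eta n)$ rows are incorrect. For small $\eta$, every anchor and scale row therefore has a correct copy. Call $s\in[t]$ *good* if every test row with index $s$ has a correct copy. All but $O_d(\eta t)$ indices are good.

Let $\mathcal G$ be the set of correct grid rows whose labels $h$ have only good coordinates. Since the coordinates are uniform on $\mathcal H$, the set $\mathcal G$ contains at least half of all grid rows when $\eta$ is small. This gives $|\mathcal G|\ge n/12$ and eq. (2).

*Forced growth.* Apply the change of basis from lemma 3 and absorb it into the core. Up to positive factors, the counterparts of our functionals are the coordinate functionals and
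$$p_j-A_{j,s}p_0,\qquad p_j-B_{j,l,s}p_l,\qquad c_1p_1+\cdots+c_dp_d-p_0,$$
with all $A,B,c$ positive. Rescale the coordinates so that $A_{j,0}=1$. A correct row from $\mathcal P$ has $\tilde p_0>0$, and we write $\tilde\xi_j=\tilde p_j/\tilde p_0$.

The first scale row gives $\sum_jc_j<1$. The others give $A_{j,s}>1/c_j$ for every $s\in[t]$. Hence
$$A_{j,s}>1,\qquad A_{j,s}A_{l,s}>4\qquad(s\in[t],\ j\ne l).$$
Let $s$ be good. Its first test row gives $B_{j,l,s}>A_{j,s}$. Its second test row lies below *every* later threshold in coordinate $j$, so for all $s'>s$,
$$A_{j,s'}>B_{j,l,s}A_{l,s}>A_{j,s}A_{l,s}.$$
Applying this twice, for good $s<s'<s''$ we obtain
$$A_{j,s''}>A_{j,s'}A_{l,s'}>(A_{j,s}A_{l,s})^2\ge\max\{16,A_{j,s}^2\}.\tag{4}$$

*Counting parameters.* Let $\mathcal Q\subseteq\mathcal G$ be nonempty, with $h_j(\mathcal Q)=\{s_1<\dots<s_L\}$. For each $\nu$, take a row of $\mathcal Q$ with $h_j=s_\nu$ and let $\zeta_\nu$ be its value of $\tilde\xi_j$. Then $\zeta_\nu>A_{j,s_\nu}$, and $\zeta_\nu<A_{j,s_{\nu+1}}$ for $\nu<L$. By eq. (4), $\zeta_{\nu+3}>\max\{16,\zeta_\nu^2\}$.

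By eq. (1), each $\zeta_\nu$ is a ratio of two sums of $R^k$ monomials of degree $k+1$. Together these involve at most $2R^k+R\sum_i|\pi_i(\mathcal Q)|$ parameters. Lemma 4 applied to $\zeta_4,\zeta_7,\dots$ gives eq. (3). □

### 3.3 Lower Bound for Arbitrary Index Maps

The rest of the proof of theorem 1 is combinatorial. For $v\in\mathcal G$, $J\subseteq[d]$ and $S\subseteq[k]$, define
$$f_v(J,S)=-\log\mu\{v':h_J(v')=h_J(v),\ \pi_S(v')=\pi_S(v)\}.$$
This function is nondecreasing in $J$ and $S$. We apply eq. (3) to random sets of rows, with sampling rates that may depend on the row.

**Lemma 6 (Sampling Codes).** *Assume eq. (3), and fix $j\in[d]$ and $\mathcal B\subseteq\mathcal G$. For each $v\in\mathcal B$, let $z^v\in[0,\infty)^k$ vanish outside a set $I^v$, and suppose that*
$$f_v(\{j\},S)-z^v(S)\ge\beta\quad\text{for all }S\subseteq I^v.$$
*Draw independent uniform $\chi_{i,a}\in[0,1]$. Say that $v$ survives if $\chi_{i,\pi_i(v)}\le2^{-z^v_i}$ for all $i$, and let $\mathcal Q$ be the set of survivors in $\mathcal B$. Then*
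$$\mu(\mathcal B)\le2^{k-\beta}K\;\mathbb E\sum_i|\pi_i(\mathcal Q)|.$$

*Proof.* Put $\omega_v=\mu(v)2^{z^v([k])}\mathbf 1[v\in\mathcal Q]$ and $W_s=\sum_{v\in\mathcal B,\,h_j(v)=s}\omega_v$. Then $\mathbb E\sum_sW_s=\mu(\mathcal B)$.

For two rows $v,v'$, let $S$ be the set of modes in $I^v$ on which their codes agree. Then
$$\mathbb E\,\omega_v\omega_{v'}=\mu(v)\mu(v')\prod_{i\in S}2^{\min(z_i^v,z_i^{v'})}\le\mu(v)\mu(v')2^{z^v(S)}.$$
Summing over pairs with the same value of $h_j$ gives
$$\mathbb E\sum_sW_s^2\le\sum_{v\in\mathcal B}\mu(v)\sum_{S\subseteq I^v}2^{z^v(S)-f_v(\{j\},S)}\le2^{k-\beta}\mu(\mathcal B).$$
By Cauchy–Schwarz, $\mu(\mathcal B)^2\le\mathbb E|h_j(\mathcal Q)|\cdot\mathbb E\sum_sW_s^2$. Now use eq. (3). □

**Lemma 7 (Apportionment).** *If eqs. (2) and (3) hold with $\mathcal H=[t]^d$, then $t\le C(d,k)\,K\,\tau(\boldsymbol q)$.*

*Proof.* Define
$$\kappa=2(d+k)+2,\qquad C_1=k(1+2^{k+k\kappa}),\qquad 2^\gamma=4d\,2^kKC_1,$$
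$$\lambda=\log t-\gamma-(k+1)\kappa-1.$$
It suffices to show that $\tau\ge2^\lambda$, and we may assume $\lambda>0$. Equation (2) gives
$$f_v(J,S)\ge|J|\log t-1.\tag{5}$$

*Step 1: regular rows.* Regard a pair $(J,S)$ as a subset of the $d+k$ features $h_j,\pi_i$. Call $v$ *regular* if, for all modes $i$ and all feature sets $A,B$,
$$f_v(\emptyset,\{i\})\le\log q_i+\kappa,\qquad f_v(A\cup B)+f_v(A\cap B)\le f_v(A)+f_v(B)+\kappa.$$
The mean of $2^{f_v(\emptyset,\{i\})}$ is at most $q_i$. The mean of $2^{f_v(A\cup B)+f_v(A\cap B)-f_v(A)-f_v(B)}$ is
$$\sum_x\frac{\mu(x_A)\mu(x_B)}{\mu(x_{A\cap B})}\le1,$$
where $x$ runs over the attained values of the features in $A\cup B$. By Markov's inequality, irregular rows have measure at most $(k+4^{d+k})2^{-\kappa}\le1/2$.

*Step 2: sampling rates.* Fix a regular $v$ and let $I^v=\{i:f_v(\emptyset,\{i\})\ge\lambda\}$. Put $z^v_i=0$ outside $I^v$. For $i\in I^v$, in increasing order, put
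$$z_i^v=\min\{f_v(\emptyset,S)-\lambda-z^v(S\setminus\{i\}):\ S\subseteq I^v,\ \max S=i\},\tag{6}$$
and choose a minimizer $T_i$. Then $z^v(S)\le f_v(\emptyset,S)-\lambda$ for every nonempty $S\subseteq I^v$. Together with the monotonicity of $f_v$, this shows that every term in eq. (6) is nonnegative. So $z^v_i\ge0$.

Define the slack
$$g_v(J,S)=f_v(J,S)-\lambda-z^v(S).$$
It is nonnegative for nonempty $S\subseteq I^v$. Regularity therefore gives, for $S,S'\subseteq I^v$ with $S\cap S'\ne\emptyset$,
$$g_v(J\cup J',S\cup S')\le g_v(J,S)+g_v(J',S')+\kappa.\tag{7}$$

The connected components of the hypergraph $\{T_i\}$ partition $I^v$. We call them the *blocks* of $v$. Since $g_v(\emptyset,T_i)=0$, eq. (7) shows that each block $P$ satisfies
$$g_v(\emptyset,P)\le k\kappa.\tag{8}$$
For $i\in P$, the minimum in eq. (6) is attained inside $P$. Running the recursion on $P$ alone thus gives the same values. In particular, $(z_i^v)_{i\in P}$ depends only on $P$ and $\pi_P(v)$.

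*Step 3: few codes survive.* Sample the regular rows as in lemma 6, and let $\mathcal Q$ be the set of survivors. Fix a set $P\subseteq[k]$ and a tuple $a$. All regular rows that have $P$ as a block and $\pi_P=a$ use the same rates on $P$. By eq. (8), the probability that at least one of them survives is at most
$$2^{-z^v(P)}\le2^{\lambda+k\kappa}\mu(\pi_P=a).$$
So the expected number of pairs $(P,a)$ arising from survivors is at most $2^{k+\lambda+k\kappa}$. Each pair accounts for at most $k$ codes.

The remaining codes of survivors are the $\pi_i(v)$ with $i\notin I^v$. Each has measure above $2^{-\lambda}$, so there are at most $2^\lambda$ per mode. Hence
$$\mathbb E\sum_i|\pi_i(\mathcal Q)|\le C_12^\lambda.$$

Let $\mathcal B_j$ be the set of regular $v$ with $g_v(\{j\},S)\ge\gamma$ for all $S\subseteq I^v$. Lemma 6 with $\beta=\lambda+\gamma$ gives $\mu(\mathcal B_j)\le1/(4d)$. Some regular $v$ therefore lies in no $\mathcal B_j$. For this $v$ and each $j$, choose $S_j\subseteq I^v$ with $g_v(\{j\},S_j)<\gamma$. By eq. (5), $S_j$ is nonempty.

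*Step 4: rounding.* Join $j$ and $j'$ when $S_j\cap S_{j'}\ne\emptyset$. Let $J$ be a connected component and $S=\bigcup_{j\in J}S_j$. By eq. (7), $g_v(J,S)\le|J|(\gamma+\kappa)$. With eq. (5), this gives
$$z^v(S)+\lambda\ge|J|(\log t-\gamma-\kappa)-1\ge|J|\lambda+k\kappa.$$
On the other hand, $z_i^v\le\log q_i+\kappa-\lambda$ for $i\in S$. Therefore
$$\sum_{i\in S}\Bigl(\frac{\log q_i}{\lambda}-1\Bigr)\ge|J|-1.$$
Since $\lfloor x\rfloor>x-1$, we conclude that $\sum_{i\in S}\lfloor(\log q_i)/\lambda\rfloor\ge|J|$. Different components have disjoint sets $S$, so $\sum_{i=1}^k\lfloor(\log q_i)/\lambda\rfloor\ge d$. There are thus integers $d_i\ge0$ with sum $d$ and $q_i\ge2^{\lambda d_i}$. This means that $\tau\ge2^\lambda$. □

*Proof of theorem 1.* The upper bound is lemma 1. For the lower bound, take $t=\lfloor C(d,k)K\tau\rfloor+1$ and the target of lemma 5 with $\mathcal H=[t]^d$. By lemma 7, every model has $\mathcal D>\eta/t\ge c/(R^k\tau)$. □

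### 3.4 Lower Bounds for Bijective Index Maps

Under a bijection, the codes of a random row are independent. We show that this is incompatible with a target whose rows form many clusters. Constants in this section may depend on $d,k,R,R'$. The upper bound of theorem 2 is lemma 2, applied with the largest mode first.

*Proof of theorem 2(a).* Put
$$2^\gamma=4dk\,2^kK,\qquad\lambda=\gamma+4,\qquad L=12d\,2^\gamma.$$
Choose an integer $b$ with $k^2L\sqrt{24/b}\le1/4$. Choose a multiple $t=O(q^{1/d})$ of $b$ such that $\log t\ge\lambda+\gamma+1$ and $b(t/b)^d>4kqL^d$. Divide $[t]$ into equal intervals $\Delta_1,\dots,\Delta_b$, and let $\mathcal H=\bigcup_\nu\Delta_\nu^d$.

Lemma 5 applies when $n\ge Cq$. Suppose that its target has a bijective model with $\mathcal D\le\eta/t$. Since $|\mathcal G|\ge n/12$, we have for all $S$ and $a$
$$\mu(\pi_S=a)\le12\prod_{i\in S}q_i^{-1}.\tag{9}$$

Use the same rates for all rows: let $I=\{i:\log q_i\ge\lambda\}$, with $z_i=\log q_i-\lambda$ on $I$ and $z_i=0$ elsewhere. At most $k2^\lambda$ codes survive in expectation. Apply lemma 6 with $\beta=\lambda+\gamma$ for each $j$. It shows that, on a set of rows $v$ of measure at least $3/4$, each $j$ has a set $S\subseteq I$ with
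$$f_v(\{j\},S)-z(S)<\lambda+\gamma.$$
The set $S$ is nonempty, because $f_v(\{j\},\emptyset)\ge\log t-1$. If $|S|\ge2$, eq. (9) makes the left side at least $2\lambda-4=\lambda+\gamma$. Hence $S=\{i\}$ for some $i$, and $f_v(\{j\},\{i\})<\log q_i+\gamma$.

Define the *list* of code $a$ in mode $i$ as the set of $s$ such that $\mu(h_j=s,\pi_i=a)>2^{-\gamma}/q_i$ for some $j$. By eq. (9), each list has at most $L$ elements. We have shown that, with probability at least $3/4$, every coordinate of $h(v)$ is on the list of some code of $v$. There are two cases.

In the first, one of these lists contains all $d$ coordinates. This allows at most $kqL^d$ values of $h$. By eq. (2) and the choice of $t$, they have measure less than $1/2$.

In the second, the lists in two modes $i\ne i'$ both meet the interval $\Delta_\nu$ for which $h(v)\in\Delta_\nu^d$. Let $\alpha_{i\nu}$ be the fraction of codes in mode $i$ whose list meets $\Delta_\nu$, so that $\sum_\nu\alpha_{i\nu}\le L$. By eqs. (2) and (9), this case has measure at most
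$$\sum_{i\ne i'}\sum_\nu\min\{12\alpha_{i\nu}\alpha_{i'\nu},\,2/b\}\le\sum_{i\ne i'}\sum_\nu\sqrt{24\,\alpha_{i\nu}\alpha_{i'\nu}/b}\le k^2L\sqrt{24/b}\le\tfrac14.$$
The two cases have total measure less than $3/4$, a contradiction. So every bijective model has $\mathcal D>\eta/t\ge c\,q^{-1/d}$. □

*Proof of theorem 2(b).* Let $t$ be even. The $N=dt$ thresholds $\xi_j>s-\frac12$ give distinct sign vectors to the points of $[t]^d$. Divide these points into $M=t^d/2$ pairs, and suppose $n\ge M$. Each $\sigma\in\{0,1\}^M$ selects one point per pair. Let $Y_\sigma\in\mathcal Y_r$ have $n$ rows, all copies of selected points, with at least $n/(2M)$ copies of each.

Suppose that every $Y_\sigma$ has a bijective model with $\mathcal D\le1/(16N)$. At most $n/16$ rows are then incorrect. By a small perturbation of the parameters, we may assume that $\mathbf X$ has no zero entry.

We decode $\sigma$ from $\operatorname{sgn}\mathbf X$ without knowing $\pi$. In each pair, select the point whose sign vector occurs more often among the $n$ fibers along the last mode, breaking ties by a fixed rule. An error on a pair requires at least $n/(2M)$ incidences of two kinds: an incorrect copy of the selected point, or a row predicted as the other point. Each incorrect row causes at most two incidences in total. So at most $M/4$ bits are decoded wrongly.

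A Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ elements. The tensors $\mathbf X$ must therefore have at least $e^{M/8}$ sign patterns. By Warren's theorem [18], as used in [12, Lemma 3], they have at most $(4e(k+2)nN/V)^V$ patterns without zeros, where $V=O(q+t)$ is the number of parameters and $nN>V$ for large $C$. Since $n\le q^k$, we get
$$t^d=O((q+t)\log(qt)).$$
As $d\ge2$, this fails for a suitable even $t=O((q\log q)^{1/d})$. For this $t$, the hypothesis $n\ge Cq\log q$ ensures $n\ge M$. Hence some $Y_\sigma$ forces $\mathcal D>1/(16dt)$. □

## 4 The Effect of Additional Modes

### 4.1 Comparable and Higher-Order Tensors

In [12], two factorizations are comparable when the untouched modes keep their ranks and the ranks of the new modes multiply to the old rank. The model in lemma 2 meets this condition, and theorem 2(a) covers all bijective models that meet it. Splitting $n$ objects into $k\ge2$ equal modes thus reduces their parameters from $nr$ to $O(n^{1/k})$, and for large $n$ it raises the best worst-case error from zero to $\Theta(n^{-1/(kd)})$.

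This is a bound on the true discrepancy of every model in the class. Neither more observations nor a sharper generalization bound can remove it. Larger fixed ranks in the new modes change only the constant, and a larger fixed column rank gains at most a factor of order $(\log n)^{1/d}$.

The results carry over to tensors of higher order. The upper bounds replace only the rows of one factor matrix, so they apply to any mode of rank $r$ and leave the other factors unchanged. For the lower bounds, repeat a hard matrix along further modes. Every slice of a model obeys the same rank bounds, and some slice has at most the average discrepancy. The lower bounds also cover CP, tensor train and additive parametrizations of $r$-dimensional row vectors with fixed inner ranks, since these have bounded n-rank.

### 4.2 Discussion

**Corollary 1.** *Fix $d\ge2$, $k\ge1$ and $R\ge2^r$. As $\epsilon\to0$, the least value of $q_1+\cdots+q_k$ for which $E_{\rm free}(\boldsymbol q;R,r)\le\epsilon$ is $\Theta(\epsilon^{-\lceil d/k\rceil})$.*

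*Proof.* By theorem 1, a resolution of order $1/\epsilon$ is necessary and sufficient. In definition 3, some $d_i$ is at least $\lceil d/k\rceil$, and the $d_i$ can be chosen so that none is larger. □

For comparison, a model with $k$ modes of size $q$ has at most $q^k$ distinct rows. On a grid with at least $2q^k$ points and its axis-parallel thresholds, half of the rows must be incorrect. This gives the elementary lower bound $\Omega(q^{-k/d})$ for all ranks. The table lists the exponent $\alpha$ in $q^{-\alpha}$ for sign rank and column rank five.

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
| Lower bound from counting rows | 1/2 | 3/4 | 1 | 5/4 |
| True rate, arbitrary maps | 1/2 | 1/2 | 1 | 1 |
| True rate, bijections | 1/4 | 1/4 | 1/4 | 1/4 |

With arbitrary maps, a third mode does not improve the exponent, a fourth doubles it, and no further mode improves it again. With bijections, the exponent does not depend on $k$. The requirement that every tuple be used exactly once therefore has a polynomial cost.

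Our upper bounds concern expressiveness only. If the index map is learned from observed entries, its choice must also be counted in a generalization bound.

## 5 Related Work

Nickel and Tresp [12] extended the sign pattern bounds of Srebro, Alon and Jaakkola [17] to tensors and introduced the comparison studied here. We use only their upper bound on sign patterns. Their Lemma 4 cannot hold as stated, since for $n\times n\times n$ tensors of n-rank $(2,2,2)$ it asserts $n^{n^2}$ patterns, while their Lemma 3 allows $n^{O(n)}$. Khavari and Rabusseau [10] bounded the VC dimension and pseudodimension of tensor networks from above and below. Those results measure capacity, whereas ours measure how well one model class approximates another. Lower bounds for approximate sign rank [1] concern the embedding dimension and leave the row vectors unrestricted.

Split indices appear with fixed bijections in tensorized embeddings [8], with learned bijections in LightRNN [11], and with arbitrary maps in discrete codes [3] and product quantization [9]. To our knowledge, the worst-case sign error of such models had not been determined. The rate $q^{-1/d}$ for a single codebook, and hence the substance of lemma 2, is classical in the study of crossing numbers [2]. The error estimate in lemma 1 is the sampling lemma for linear programs [4].

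The lower bounds use several earlier ideas. Goodman, Pollack and Sturmfels [6] showed that order types can force doubly exponential coordinates, and their construction also replaces incidences by surrounding elements. Lemma 5 needs a form of this phenomenon that survives a constant fraction of incorrect rows and applies to every subset of the retained grid rows. The step from growth to parameter counts comes from [15].

Lemma 6 is a form of cell sampling [16,13,5]. The usual argument assumes that all small sets of queries are independent. This fails on a grid, where $m^d$ points may involve only $dm$ coordinates. We handle the dependence by a row-wise use of the greedy algorithm for Dilworth truncation [14, Chapter 48]. For items stored verbatim, as in indexability theory [7], the exponent $\lceil d/k\rceil$ follows from the pigeonhole principle. Lemma 7 obtains it without that assumption.

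## 6 Conclusion

For sign rank at least three, fixed and sufficiently large ranks in the new modes, and unchanged column rank, we determined the worst-case error of overstructured factorizations up to constant factors. Under bijections it depends only on the largest new mode, provided the others are not all small. Under arbitrary maps it is given by an integer apportionment of the dimensions among the modes.

We did not determine the best dependence on $d$, $k$ and $R$. We also leave open whether a larger fixed column rank can improve the rate in theorem 1, and what the rates are for targets with a margin.
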